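# A limit theorem for stochastic games with small steps and imperfect public monitoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study exact perfect public equilibria of stochastic games whose state moves by steps of order $\varepsilon$ and occasionally jumps, as the period length $\varepsilon$ vanishes at a fixed discount rate. Actions and signals are finite, and public randomization is available. We assume individual full rank, together with either pairwise full rank or full-support signals whose linear dependencies are locally independent of the state. Thus the folk theorem need not hold. The candidate limit is the largest convex-valued subsolution of a Hamilton–Jacobi equation whose Hamiltonian is the Fudenberg–Levine score. With a finite horizon and continuous terminal payoff sets, equilibrium payoffs converge to the candidate whenever it contains a continuous family of balls of positive radius. With an infinite horizon the same holds for generic discount rates and payoffs, provided the candidate is continuous or the dynamics are dissipative. This proviso cannot be dropped: on an open set of parameters, vanishing mean-zero noise in the state destroys cooperation, even under perfect monitoring.

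*Keywords:* Stochastic games, imperfect public monitoring, fluid limit, viscosity solutions

*JEL Classification Numbers:* C61, C72, C73

## 1. Introduction

Let $N$ players steer a state $X_n^\varepsilon\in\mathbb R^d$ through hidden actions $A_n^\varepsilon$. In each period their actions generate a public signal, which drives the state:

$$X^\varepsilon_{n+1}=\begin{cases}X_n^\varepsilon+\varepsilon f(X_n^\varepsilon,y)&\text{after an ordinary signal }y,\\ \phi_j(X_n^\varepsilon)&\text{after a rare signal }j.\end{cases}\tag{1}$$

Rare signals have probability of order $\varepsilon$. With $\beta_\varepsilon=e^{-r\varepsilon}$, the payoff vector is

$$\mathbb E\sum_{n\ge0}(1-\beta_\varepsilon)\beta_\varepsilon^n\,u(X_n^\varepsilon,A_n^\varepsilon).$$

As $\varepsilon\to0$, the dynamics become a controlled differential equation $\dot x=b(x,a)$, interrupted by jumps.

For one player and no jumps, Staudigl (2013) proves that the value converges to that of the deterministic control problem. He names the extension to games with imperfect public monitoring as his motivation, and leaves it open. We take up this question in the small-step scaling of his theorem: what is the limit of the set $E^\varepsilon(x)$ of perfect public equilibrium (PPE) payoffs?

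The limit dynamics cannot supply the answer, since they have forgotten how informative the signals were. The right object is an inequality for the support function $h(x,\lambda)$ of the payoff set. Without jumps it reads, for unit vectors $\lambda$,

$$rh\le k\big(x,\lambda,\;ru(x,\cdot)+\lambda\langle D_xh,b(x,\cdot)\rangle\big).\tag{2}$$

Here $k(x,\lambda,g)$ is the score of Fudenberg and Levine (1994) for the stage game $g$. Let $Q$ be the largest convex-valued solution of this inequality. Call a correspondence *thick* if it contains a continuous family of balls of positive radius. Under the rank conditions of Section 2.1.1 we prove the following.

1. Finite-horizon equilibrium payoffs, with continuous terminal payoff sets, converge uniformly to the time-dependent analogue of $Q$ whenever it is thick (Theorem 3.1).
2. All limit points of $E^\varepsilon$ lie in $Q$. If $Q$ is thick, and either $Q$ is continuous or the dynamics are dissipative, then $E^\varepsilon(x)\to Q(x)$ for generic $(r,u)$ (Theorem 3.2). In particular this covers finite state spaces with thick $Q$.
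3. If $u$ is Lipschitz, the repeated game at each frozen state has a full-dimensional Fudenberg–Levine set, and $r$ is large, then convergence holds with no exceptional parameters (Theorem 3.3).
4. Thickness alone does not suffice with an infinite horizon. Two games with perfect monitoring and identical limit dynamics can have equilibrium sets that stay apart, robustly in $(r,u)$ (Theorem 3.4).

The closest earlier work is Pęski and Wiseman (2015). They consider finitely many states with transition probabilities of order $\varepsilon$, and prove a folk theorem under identifiability conditions. We allow a continuous state and also find the limit when deviations by different players cannot be told apart. The two sets of assumptions are not nested. To our knowledge, no characterization was available in this regime when the folk theorem fails, even for finitely many states.

Hörner et al. (2011) extend the Fudenberg–Levine algorithm to stochastic games in a different regime, where transitions are fixed and the limit does not depend on the initial state; see also Fudenberg and Yamamoto (2011) and Kim and Obara (2025). Sorin (2018) treats vanishing stage duration in zero-sum games. Buckdahn et al. (2004) characterize Nash payoffs of stochastic differential games, defined through approximate equilibria. Brownian signals, studied by Sannikov (2007), Sannikov and Skrzypacz (2010), Staudigl and Steg (2017) and Bernard (2024), have a different scaling and are not covered here.

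We use self-generation (Abreu et al., 1990), half-relaxed limits (Barles and Souganidis, 1991), and the smooth-set construction of Fudenberg et al. (1994). We run that construction over blocks of periods, as do Hörner et al. (2011). The main obstacles are that subsolutions may be discontinuous in the state, that the score is discontinuous in $\lambda$, and that the usual regularizations destroy convexity. The mechanism of Theorem 3.4 is a form of contagion, related to Burdzy et al. (2001).

### 1.1 Example: a partnership with a stock

Two partners choose efforts $a_i\in\{0,1\}$ and receive $R(x)-\kappa a_i$, where $x\in[0,1]$ is a stock of goodwill. A success ($y=1$) has probability $\pi_0+\Delta(a_1+a_2)\in(0,1)$, with $\kappa,\Delta>0$. Otherwise $y=0$. Let $f(x,y)=y-x$. This is a dynamic partnership in the spirit of Radner et al. (1986). It satisfies our standing assumptions and is dissipative.

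Put $\bar p=r\kappa/\Delta$. A partner is willing to work when a success raises her continuation payoff by at least $\varepsilon\bar p$, to first order. For the largest joint payoff $h$, inequality (2) becomes

$$rh\le 2rR+(\pi_0-x)h'+\max\big\{0,\ \Delta(h'-\bar p),\ 2\Delta(h'-\bar p)-(1-\pi_0-2\Delta)(2\bar p-h')^+\big\}.$$

The three terms correspond to zero, one and two workers. The last includes the surplus that must be destroyed after a failure. This cost disappears once the shadow price $h'$ reaches $2\bar p$. The Hamiltonian is not convex in $h'$, so it belongs to no optimal control problem.

## 2. Problem formulation

### 2.1 The discrete problem

Player $i$ has a finite action set $A_i$, and $A=\prod_iA_i$. The state space $\mathcal X\subset\mathbb R^d$ is compact. The sets $Y$ of ordinary signals and $J$ of rare signals are finite, and $J$ may be empty.

Each period starts with a public uniform random variable, after which the players choose actions. At state $x$ and profile $a$, signal $j\in J$ has probability $\varepsilon q_j(x,a)$. Signal $y\in Y$ has probability

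$$\pi^\varepsilon(y|x,a)=\Big(1-\varepsilon\sum_jq_j(x,a)\Big)\pi(y|x,a),$$

where $\pi(\cdot|x,a)$ is a probability distribution. The state then moves according to (1). Functions of $a$ are extended multilinearly to profiles $\alpha$ of independent mixed actions. We write

$$\Pi_x\xi(a)=\sum_y\pi(y|x,a)\xi(y),\qquad b(x,a)=\sum_y\pi(y|x,a)f(x,y).$$

A *correspondence* $W$ will always be bounded, with closed graph and nonempty convex values in $\mathbb R^N$. Its support function is $h_W(\cdot,\lambda)=\max_{w\in W(\cdot)}\lambda\cdot w$. Continuity and convergence refer to the Hausdorff distance $d_H$, and $\mathbb B$ is the closed unit ball. We call $W$ *thick* on a compact set if $m+c\mathbb B\subset W$ there, for some continuous function $m$ and some $c>0$. A continuous correspondence whose values have nonempty interior is thick, by a partition of unity.

A vector $w$ is *decomposable* on $W$ at $x$ if there are $\alpha$, points $z_j\in W(\phi_j(x))$, and $\xi:Y\to\mathbb R^N$ with $w+\varepsilon\xi(y)\in W(x+\varepsilon f(x,y))$, such that $\alpha$ is a Nash equilibrium with payoff vector $0$ of

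$$a\mapsto r_\varepsilon\big(u(x,a)-w\big)+\sum_jq_j(x,a)(z_j-w)+\sum_y\pi^\varepsilon(y|x,a)\xi(y).\tag{3}$$

Here $r_\varepsilon=(e^{r\varepsilon}-1)/\varepsilon$. This is the usual definition, after subtracting $w$ and dividing by $\varepsilon\beta_\varepsilon$.

Let $\mathcal B_\varepsilon W(x)$ be the convex hull of the decomposable vectors. The operator $\mathcal B_\varepsilon$ is monotone and maps correspondences to correspondences. By the argument of Abreu et al. (1990), $E^\varepsilon$ is a correspondence, $E^\varepsilon=\mathcal B_\varepsilon E^\varepsilon$, and

$$W\subset\mathcal B_\varepsilon W\quad\Longrightarrow\quad W\subset E^\varepsilon.\tag{4}$$

No measurability issue arises, because only countably many states can be reached from a given one.

Given a correspondence $W_0$, put $V_n^\varepsilon=\mathcal B_\varepsilon^nW_0$. This is the PPE payoff set of the $n$-period game in which the public history selects a terminal payoff from $W_0(X_n^\varepsilon)$.

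#### 2.1.1 Standing hypotheses

**Assumption 2.1.** The function $u$ is continuous, and $f,\pi,q_j,\phi_j$ are Lipschitz in $x$. The transitions (1) map $\mathcal X$ into itself for all small $\varepsilon$.

**Assumption 2.2** (individual full rank). For all $x$, $i$ and $\alpha_{-i}$, the vectors $\pi(\cdot|x,a_i,\alpha_{-i})$, $a_i\in A_i$, are linearly independent.

**Assumption 2.3.** One of the following holds.

(a) We have $\pi>0$, and the space of linear relations among the vectors $\pi(\cdot|x,a)$, $a\in A$, is locally constant in $x$.

(b) (Pairwise full rank.) For all $x$, $a\in A$ and $i\ne l$, the vector $\pi(\cdot|x,a)$ and the signal distributions after all unilateral pure deviations by $i$ or $l$ are linearly independent.

Case (a) includes every state-independent signal law with full support. Case (b) includes perfect monitoring. One result also uses the following property, which holds vacuously when $\mathcal X$ is finite.

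**Definition 2.4.** The dynamics are *dissipative* if there are $\varrho,s_0>0$ such that, whenever $|x-x'|\le s_0$, we have $\pi(\cdot|x,\cdot)=\pi(\cdot|x',\cdot)$ and, for all $y$ and $j$,

$$\langle f(x,y)-f(x',y),x-x'\rangle\le-\varrho|x-x'|^2,\qquad|\phi_j(x)-\phi_j(x')|\le|x-x'|.$$

Throughout, $C$ denotes a constant that may change from line to line. Assumption 2.2 and compactness give the following *correction property*. For small $\varepsilon\ge0$ (with $\pi^0=\pi$) and any $x$, $\alpha$ and $g:A\to\mathbb R^N$, there is $\chi:Y\to\mathbb R^N$ with

$$\sum_y\pi^\varepsilon(y|x,a_i,\alpha_{-i})\chi_i(y)=g_i(a_i,\alpha_{-i})\ \text{ for all }i,a_i,\qquad\|\chi_i\|\le C\|g_i\|.\tag{5}$$

Norms of functions are supremum norms.

### 2.2 The limit problem

For $\lambda\ne0$ and $g:A\to\mathbb R^N$, the *score* is

$$k(x,\lambda,g)=\sup\big\{\lambda\cdot(g+\Pi_x\xi)(\alpha):\ \alpha\text{ is a Nash equilibrium of }g+\Pi_x\xi,\ \ \lambda\cdot\xi(y)\le0\ \forall y\big\}.$$

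It lies between $\min_a\lambda\cdot g(a)$ and $\max_a\lambda\cdot g(a)$.

**Lemma 2.5.** *Let $|\lambda|=1$.*

*(i) For $t>0$, $v\in\mathbb R^N$ and $\lambda\cdot\chi\ge0$, we have $k(x,\lambda,tg+v+\Pi_x\chi)\ge tk(x,\lambda,g)+\lambda\cdot v$. Equality holds if $\lambda\cdot\chi\equiv0$. For a positive diagonal matrix $D$, we have $k(x,D\lambda,g)=k(x,\lambda,Dg)$.*

*(ii) $|k(x,\lambda,g)-k(x,\lambda,g')|\le C\sum_i|\lambda_i|\,\|g_i-g_i'\|$.*

*(iii) Under Assumption 2.3(b), $k(x,-e_i,g)=-\min_{\alpha_{-i}}\max_{a_i}g_i(a_i,\alpha_{-i})$. In all other directions, $k(x,\lambda,g)=\max_a\lambda\cdot g(a)$.*

*(iv) $|k(x,\lambda,g)-k(x',\lambda,g)|\le C|x-x'|\,\|g\|$.*

*The constants depend only on $\mathcal X$ and $\pi$.*

*Proof.* For (i), replace $\xi$ by $t\xi-\chi$, respectively by $D\xi$.

For (ii), let $(\alpha,\xi)$ be feasible for $g$, and take $\chi$ from (5) for $g-g'$ and $\varepsilon=0$. Then $\xi+\chi-\lambda\max_y\lambda\cdot\chi(y)$ is feasible with $\alpha$ for $g'$. The value changes by $\max_y\lambda\cdot\chi(y)$.

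Part (iii) is due to Fudenberg et al. (1994), and we recall the argument. Players with $\lambda_i=0$ can be made indifferent at no cost by (5). For $\lambda=\pm e_i$, take $\xi_i=0$ at a maximizing or minmaxing profile. The minmax bound cannot be improved, since $\xi_i\ge0$ in direction $-e_i$. Otherwise fix any $a$, and pair each $i$ with $\lambda_i\neq0$ with some $l\ne i$ with $\lambda_l\ne0$. Choose $\chi^i:Y\to\mathbb R$ that makes $i$ indifferent and has mean zero under every action of $l$. Pay $\chi^i$ to $i$ and $-\lambda_i\chi^i/\lambda_l$ to $l$, and sum over $i$. This enforces $a$ with $\lambda\cdot\xi\equiv0$.

Part (iv) follows from (iii) in case (b). In case (a) it suffices to consider nearby $x,x'$. Then $\Pi_x$ and $\Pi_{x'}$ have the same range, and their pseudo-inverses are uniformly bounded. The matrix $T=I+\Pi_{x'}^+(\Pi_x-\Pi_{x'})$ satisfies $\Pi_{x'}T=\Pi_x$ and $\|T-I\|\le C|x-x'|$. We may restrict attention to feasible pairs $(\alpha,\xi)$ with value at least $\min_a\lambda\cdot g(a)$. For these, full support gives $\|\lambda\cdot\xi\|\le C\|g\|$. Applying $T$ to each component of $\xi$ reproduces the same game at $x'$, and

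$$\lambda\cdot T\xi=T(\lambda\cdot\xi)\le C|x-x'|\,\|g\|.$$

Subtracting this bound times $\lambda$ restores feasibility. □

For unit $\lambda$ and $\mathbf z=(z_j)_{j\in J}$, define the Hamiltonian

$$H(x,\lambda,p,w,\mathbf z)=k\Big(x,\lambda,\ r(u(x,\cdot)-w)+\lambda\langle p,b(x,\cdot)\rangle+\sum_jq_j(x,\cdot)(z_j-w)\Big).$$

For fixed $\lambda$ it is continuous. Below, $t$ is the time remaining.

**Definition 2.6.** A correspondence $W$ on $[0,\infty)\times\mathcal X$ is a *subsolution* if the following holds for every unit $\lambda$ and every $\varphi\in C^1(\mathbb R^{1+d})$. At each local maximum $(t,x)$ of $h_W(\cdot,\lambda)-\varphi$ relative to $[0,\infty)\times\mathcal X$, with $t>0$, there are $w\in W(t,x)$ and $z_j\in W(t,\phi_j(x))$ such that

$$\lambda\cdot w=h_W(t,x,\lambda),\qquad\partial_t\varphi(t,x)\le H\big(x,\lambda,D\varphi(t,x),w,\mathbf z\big).\tag{HJ}$$

A subsolution that does not depend on $t$ is *stationary*. It is *strict* if the points can always be chosen with $H\ge\nu$, for a fixed $\nu>0$.

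Without jumps, the stationary condition is (2) in the viscosity sense. Under Assumption 2.3(b), it is the Bellman inequality of a planner in directions $\lambda\ne-e_i$, and the Isaacs inequality for punishing player $i$ in direction $-e_i$. In that case (HJ) depends only on $r$, $u$ and the limit dynamics, and is the same as under perfect monitoring.

**Lemma 2.7.** *There is a largest stationary subsolution $Q$. For every correspondence $W_0$, there is a largest subsolution $\Phi$ with $\Phi(0,\cdot)\subset W_0$.*

*Proof.* Both classes are nonempty, by Proposition 5.1 below. They are also uniformly bounded. Indeed, at a maximum of $h_W(\cdot,\lambda)-\eta t$ with $t>0$, (HJ) gives $\eta\le r(\|u\|-h_W)$. For stationary $W$, take $\eta=0$.

Close the union of the graphs in either class, and take convex hulls of the fibres. Call the result $W^*$. Let $h_{W^*}(\cdot,\lambda)-\varphi$ have a local maximum, which we may assume strict. It is a limit of local maxima of $h_{W_l}(\cdot,\lambda)-\varphi$, for members $W_l$ of the class, with convergence of the values. Continuity of $H$ gives (HJ) for $W^*$.

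For the initial condition, fix $x_0$, $\lambda$ and $\eta>0$. Choose $K$ with

$$h_{W_0}(x,\lambda)\le h_{W_0}(x_0,\lambda)+\eta+K|x-x_0|^2\quad\text{for all }x.$$

Since $H\le C(1+|p|)$, there is $K'$ such that, for every $W$ in the class, $h_W(t,x,\lambda)-K|x-x_0|^2-K't$ is maximal at $t=0$. Hence $W^*(0,x_0)\subset W_0(x_0)$. □

## 3. The main results

Assumptions 2.1–2.3 are in force throughout.

**Theorem 3.1** (finite horizon). *Let $W_0$ be continuous, and suppose that $\Phi$ is thick on $[0,T]\times\mathcal X$. Then $\Phi$ is continuous there, and*

$$\lim_{\varepsilon\to0}\ \sup_{n\varepsilon\le T,\ x\in\mathcal X}d_H\big(V_n^\varepsilon(x),\Phi(n\varepsilon,x)\big)=0.$$

For the infinite horizon, fix all data except $(r,u)$, and use the coordinates $(r,U)$ with $U=ru$. A set of parameters is *thin* if it is covered by countably many hypersurfaces

$$\{(r,U):r=\Psi(U-rm)\},$$

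where $m:\mathcal X\to\mathbb R^N$ is continuous and $\Psi$ is a Lipschitz functional on $C(\mathcal X\times A;\mathbb R^N)$. Such a hypersurface is closed and meets each line of direction $(1,m)$ at most once. Thin sets are therefore meagre, and Lebesgue null when $\mathcal X$ is finite.

**Theorem 3.2** (infinite horizon).

*(i) If $\varepsilon_l\to0$, $x_l\to x$, $w_l\in E^{\varepsilon_l}(x_l)$ and $w_l\to w$, then $w\in Q(x)$.*

*(ii) Outside a thin set of parameters, if $Q$ is continuous and thick, then $E^\varepsilon\to Q$ uniformly on $\mathcal X$.*

*(iii) Suppose that the dynamics are dissipative, and fix $x$. Outside a thin set of parameters, if $Q$ is thick, then $E^\varepsilon(x)\to Q(x)$.*

In particular, let $\mathcal X$ be finite. For almost every $(r,u)$ at which all the sets $Q(x)$ have nonempty interior, the limit exists and equals $Q$. Under Assumption 2.3(b) these results are folk theorems, since the candidate limit is then that of perfect monitoring.

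The next result has only primitive hypotheses. The Fudenberg–Levine set of the repeated game frozen at $x$ is

$$\mathrm{FL}(x)=\{w:\lambda\cdot w\le k(x,\lambda,u(x,\cdot))\text{ for all }\lambda\ne0\}.$$

**Theorem 3.3.** *Let $u$ be Lipschitz, and let every $\mathrm{FL}(x)$ have nonempty interior. There is $r_0$ such that, for every $r\ge r_0$, the correspondence $Q$ is continuous and thick, and $E^\varepsilon\to Q$ uniformly.*

Up to a change of time units, large $r$ means that $f$ and $q$ are small.

**Theorem 3.4.** *There are two two-player games with perfect monitoring, a state $x_0$, and a nonempty open set of parameters $(r,U)$ on which the following hold.*

- *The games differ only in $f$ and have the same drift $b$. They therefore have the same $Q$, which is thick.*
- *For all small $\varepsilon$, the first game has an equilibrium payoff at $x_0$ whose distance from every equilibrium payoff of the second game at $x_0$ is at least $1/4$.*

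*In particular, $E^\varepsilon(x_0)$ does not converge to $Q(x_0)$ in the second game.*

The proofs proceed as follows. Section 5.1 shows that limits of equilibrium payoffs form a subsolution. Section 5.2 proves the converse over a finite horizon. A multiplicative sup-convolution turns a thick subsolution into a convex family supported by smooth selections that satisfy (HJ) strictly. We then generate this family one direction at a time, using blocks whose length depends on the direction. Section 5.3 passes to the infinite horizon, and Section 5.4 gives the counterexample.

## 4. Conclusion

Under rank conditions and thickness, the deterministic approximation of Markov decision processes extends to exact equilibria of finite-horizon games. The maximum in the Hamiltonian is replaced by the Fudenberg–Levine score. With an infinite horizon the extension holds generically for continuous limits or dissipative dynamics, but it is false in general. Small noise can carry a breakdown of cooperation across the whole state space.

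We do not know whether the thin exceptional sets can be removed, and we have no general description of the limit when such contagion occurs. Dispensing with individual full rank or public randomization, and adding Brownian signals, are also beyond the present results.

## 5. Proofs

We write $\zeta=(t,x)$.

### 5.1 Limits of equilibrium payoffs

**Proposition 5.1.** *Let $V_n^\varepsilon$ be uniformly bounded correspondences with $V^\varepsilon_{n+1}=\mathcal B_\varepsilon V_n^\varepsilon$. Let $\overline V(\zeta)$ be the convex hull of all limits of points of $V_n^\varepsilon(x')$ as $\varepsilon\to0$ and $(n\varepsilon,x')\to\zeta$. Then $\overline V$ is a subsolution. If $V_0^\varepsilon=W_0$ for all $\varepsilon$, then $\overline V(0,\cdot)\subset W_0$.*

*Proof.* Let $h_{\overline V}(\cdot,\lambda)-\varphi$ have a strict local maximum at $\zeta_0=(t_0,x_0)$, with $t_0>0$. Let $P$ be the projection onto the coordinates with $\lambda_i\neq0$. Maximize

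$$\lambda\cdot w+\sqrt\varepsilon\,|Pw|^2-\varphi(n\varepsilon,x)$$

over $(n\varepsilon,x)$ in a small closed ball about $\zeta_0$ and $w\in V_n^\varepsilon(x)$. By convexity we may take $w$ decomposable, with data $(\alpha,\xi,\mathbf z)$. Along a suitable sequence $\varepsilon\to0$,

$$(n\varepsilon,x)\to\zeta_0,\qquad w\to w^0\in\overline V(\zeta_0),\qquad z_j\to z_j^0\in\overline V(t_0,\phi_j(x_0)),$$

and $\lambda\cdot w^0=h_{\overline V}(\zeta_0,\lambda)$.

Put $\lambda^\varepsilon=\lambda+2\sqrt\varepsilon Pw$. Comparing the maximizer with its continuation payoff after $y$ gives

$$\lambda^\varepsilon\cdot\xi(y)+\varepsilon^{3/2}|P\xi(y)|^2\le\mu^\varepsilon(y),\tag{6}$$

where $\mu^\varepsilon(y)\to-\partial_t\varphi(\zeta_0)+\langle D\varphi(\zeta_0),f(x_0,y)\rangle$. Let $g^\varepsilon$ be the sum of the first two terms in (3), and define

$$g^0=r(u(x_0,\cdot)-w^0)+\sum_jq_j(x_0,\cdot)(z_j^0-w^0)+\lambda\big(\langle D\varphi(\zeta_0),b(x_0,\cdot)\rangle-\partial_t\varphi(\zeta_0)\big).$$

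We must show that $k(x_0,\lambda,g^0)\ge0$.

*Case (a).* The payoff of $\alpha$ in (3) is zero, so $\sum_y\pi^\varepsilon(y|x,\alpha)\xi(y)$ is bounded. Averaging (6) and using full support gives $\varepsilon\|P\xi\|\le C\varepsilon^{1/4}$. Thus (3) equals $g^\varepsilon+\tilde g^\varepsilon+\Pi_x\xi$, with $P\tilde g^\varepsilon\to0$. By (6), the transfers $\xi-\mu^\varepsilon\lambda^\varepsilon/|\lambda^\varepsilon|^2$ are feasible in direction $\lambda^\varepsilon$. Hence

$$k\Big(x,\lambda^\varepsilon,\ g^\varepsilon+\tilde g^\varepsilon+\frac{\lambda^\varepsilon}{|\lambda^\varepsilon|^2}\Pi_x\mu^\varepsilon\Big)\ge0.$$

Now $\lambda^\varepsilon=D^\varepsilon\lambda$ for diagonal matrices $D^\varepsilon\to I$. Lemma 2.5(i), (ii) and (iv) allow us to pass to the limit.

*Case (b).* Write $\hat g$ for the game (3). By (6), $\lambda^\varepsilon\cdot\hat g(a)\le\lambda\cdot g^0(a)+o(1)$ for every $a$. Since $\hat g(\alpha)=0$, we get $\max_a\lambda\cdot g^0(a)\ge0$. If $\lambda=-e_i$, the equilibrium conditions $\hat g_i(a_i,\alpha_{-i})\le0$ give $\max_{a_i}g_i^0(a_i,\alpha_{-i})\le o(1)$. Lemma 2.5(iii) concludes.

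Finally, let $V_0^\varepsilon=W_0$. A payoff in $V_n^\varepsilon(x)$ is within $Cn\varepsilon$ of the expected terminal payoff. With probability at least $1-Cn\varepsilon$, the terminal state is within $Cn\varepsilon$ of $x$. Since $W_0$ has closed graph and convex values, $\overline V(0,\cdot)\subset W_0$. □

Taking $V_n^\varepsilon=E^\varepsilon$ for all $n$ proves Theorem 3.2(i).

### 5.2 Generating a subsolution

For a $C^1$ function $\psi:\mathbb R^{1+d}\to\mathbb R^N$, define the local game

$$\Gamma[\psi,\mathbf z](\zeta)=r(u(x,\cdot)-\psi)-\partial_t\psi+D\psi\,b(x,\cdot)+\sum_jq_j(x,\cdot)(z_j-\psi),$$

with $\psi$ and its derivatives evaluated at $\zeta$. The vector $D\psi f-\lambda\langle D(\lambda\cdot\psi),f\rangle$ is orthogonal to $\lambda$. Lemma 2.5(i) therefore gives

$$k\big(x,\lambda,\Gamma[\psi,\mathbf z](\zeta)\big)=H\big(x,\lambda,D(\lambda\cdot\psi),\psi,\mathbf z\big)-\partial_t(\lambda\cdot\psi).\tag{7}$$

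**Proposition 5.2.** *Let $W_0$ be continuous. Let $W$ be a subsolution with $W(0,\cdot)\subset W_0$ that is thick on $[0,T]\times\mathcal X$. For every $\eta>0$ there is $\iota>0$ such that, for all small $\varepsilon$,*

$$W(\zeta')\subset V_n^\varepsilon(x)+\eta\mathbb B\qquad\text{whenever }n\varepsilon\le T\text{ and }|\zeta'-(n\varepsilon,x)|\le\iota.$$

*Proof.* Let $m+c\mathbb B\subset W$ on $[0,T]\times\mathcal X$. After decreasing $c$, we may take $m$ smooth and compactly supported in $\mathbb R^{1+d}$. We choose parameters in the following order: $L$ large; $\gamma$ small, with $\gamma e^{LT}\le1/2$; then $\theta$ and $t_*$; and finally $\delta\le\gamma$. The constants $C$ depend on none of them.

*Step 1: Regularization.* For $\zeta\in[0,T]\times\mathcal X$ and $\zeta'=(t',x')\in[0,\infty)\times\mathcal X$, put

$$\rho(\zeta,\zeta')=e^{Lt}\Big(\gamma+\frac{|\zeta-\zeta'|^2}{\delta}\Big),\qquad G(\zeta)=m(\zeta)+\overline{\mathrm{co}}\bigcup_{\zeta'}e^{-\rho(\zeta,\zeta')}\big(W(\zeta')-m(\zeta')\big).$$

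Then $G$ is continuous, and $h_G=\lambda\cdot m+M$, where

$$M(\zeta,\lambda)=\max_{\zeta'}e^{-\rho(\zeta,\zeta')}\big(h_W(\zeta',\lambda)-\lambda\cdot m(\zeta')\big)\ge c/2.$$

The lower bound comes from $\zeta'=\zeta$. It forces $\rho\le C$ at any maximizer, so there $|\zeta-\zeta'|\le C\sqrt\delta$.

Put $F=G+\theta\mathbb B$. We will prove that, for small $\varepsilon$,

$$F(n\varepsilon,\cdot)\subset V_n^\varepsilon\qquad\text{for all }n\varepsilon\le T.\tag{8}$$

This suffices, because $W(\zeta')\subset G(\zeta)+C\gamma e^{LT}\mathbb B$ when $|\zeta-\zeta'|^2\le\gamma\delta$.

*Step 2: Strictness.* Fix a unit $\lambda$ and a point $\zeta$ with $t\ge t_*$. Let $\zeta'$ be a maximizer. For small $\delta$ we have $t'>0$. Abbreviate $M=M(\zeta,\lambda)$, $\rho=\rho(\zeta,\zeta')$ and $\kappa=e^{-\rho}$.

The function $\varphi=\lambda\cdot m+Me^{\rho(\zeta,\cdot)}$ touches $h_W(\cdot,\lambda)$ from above at $\zeta'$. Let $w'$ and $\mathbf z'$ be given by (HJ), and put $v=w'-m(\zeta')$. Then $\kappa\,\lambda\cdot v=M$. Define two functions

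$$\psi'=m+\kappa e^{\rho(\zeta,\cdot)}v,\qquad\psi=m+e^{-\rho(\cdot,\zeta')}v.$$

We have $\lambda\cdot\psi'=\varphi$ and $\psi'(\zeta')=w'$. By (7), the game $\Gamma'=\Gamma[\psi',\mathbf z'](\zeta')$ satisfies $k(x',\lambda,\Gamma')\ge0$. The function $\psi$ is a selection of $G$, and $\lambda\cdot\psi(\zeta)=h_G(\zeta,\lambda)$.

With $\zeta_j=(t,\phi_j(x))$ and $\zeta_j'=(t',\phi_j(x'))$, set

$$z_j=m(\zeta_j)+e^{-\rho(\zeta_j,\zeta_j')}\big(z_j'-m(\zeta_j')\big)\in G(\zeta_j),\qquad\Gamma=\Gamma[\psi,\mathbf z](\zeta).$$

Let $\ell=(\ell_t,\ell_x)=2e^{Lt}(\zeta-\zeta')/\delta$. The space-time derivatives are

$$\nabla\psi'(\zeta')=\nabla m(\zeta')-v\ell^\top,\qquad\nabla\psi(\zeta)=\nabla m(\zeta)-\kappa v\big(\ell+(L\rho,0)\big)^\top.$$

For small $\delta$, each of the quantities

$$1-\kappa,\quad|\zeta-\zeta'|,\quad|\ell|\,|\zeta-\zeta'|,\quad\|u(x,\cdot)-u(x',\cdot)\|,\quad|\psi(\zeta)-w'|,\quad|z_j-z_j'|$$

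is at most $C\rho$. For the second we use $\delta\le\gamma$. For the last we use $\rho(\zeta_j,\zeta_j')\le C\rho$.

In $\Gamma-\kappa\Gamma'$ the terms in $\ell_t$ cancel. The terms in $\ell_x$ leave $\kappa v\langle\ell_x,b(x',\cdot)-b(x,\cdot)\rangle$, which is of order $\rho$. Therefore

$$\|\Gamma-\kappa\Gamma'-\kappa L\rho v\|\le C\rho,\qquad|x-x'|\,\|\Gamma'\|\le C\rho.$$

Lemma 2.5 now gives

$$k(x,\lambda,\Gamma)\ge L\rho M-C\rho\ge\gamma,$$

once $L$ is so large that $Lc/2\ge C+1$. Choose $\theta\le c\gamma/4$ to be a small enough fixed multiple of $\gamma$. Then $\tilde\psi=\psi+\theta\lambda$ satisfies

$$k\big(x,\lambda,\Gamma[\tilde\psi,\mathbf z](\zeta)\big)>0.\tag{9}$$

*Step 3: Short horizons.* We claim that there is $K$ with the following property, when $t_*$ is small and $n\varepsilon\le t_*$. If

$$w+Kn\varepsilon\mathbb B\subset W_0(x')\quad\text{for all }x'\in\mathcal X\text{ with }|x'-x|\le Kn\varepsilon,\tag{10}$$

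then $w\in V_n^\varepsilon(x)$.

We argue by induction on $n$, the case $n=0$ being clear. For small $t_*$, the vector $m(0,x)$ satisfies (10) at every $x$. We may therefore use $m(0,\phi_j(x))$ as the continuation payoff after the rare signal $j$. Fix any $\alpha$. By (5), some $\xi$ with $\|\xi\|\le C$ makes every action of every player yield zero against $\alpha$ in (3). If $K\ge C+\|f\|$, then $w+\varepsilon\xi(y)$ satisfies (10) with $n-1$ at the next state. This proves the claim.

Put $\hat h_0(x,\lambda)=h_{W_0}(x,\lambda)-\lambda\cdot m(0,x)\ge c$. The graph of $W$ is closed and $W_0$ is continuous. Hence, uniformly in $x$, $\lambda$ and $t\le t_*$,

$$M(\zeta,\lambda)\le e^{-\gamma}\hat h_0(x,\lambda)+o(1)\le\hat h_0(x,\lambda)-c\gamma/2+o(1)\qquad\text{as }t_*,\delta\to0.$$

It follows that $F(t,x)+(c\gamma/8)\mathbb B\subset W_0(x)$ for $t\le t_*$, when $t_*$ and $\delta$ are small. After decreasing $t_*$, every point of $F(n\varepsilon,x)$ with $n\varepsilon\le t_*$ satisfies (10). This proves (8) up to time $t_*$. We now fix $t_*$, and then $\delta$.

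*Step 4: Blocks.* Fix $(\zeta,\lambda)$ as in Step 2. By (9) there is a feasible pair $(\alpha,\xi)$ whose payoff vector $\bar v$ satisfies $\lambda\cdot\bar v=2\nu>0$. Put $\chi^0=\xi-\bar v$. Then $\alpha$ is an equilibrium with payoff zero of $\Gamma[\tilde\psi,\mathbf z](\zeta)+\Pi_x\chi^0$, and $\lambda\cdot\chi^0\le-2\nu$.

Consider a promise $\tilde\psi(n\varepsilon,\hat x)+e$, where $(n\varepsilon,\hat x)$ is near $\zeta$ and the vector $e$ is small. Use the continuation payoff $z_j$ after the rare signal $j$. After the ordinary signal $y$, use

$$\tilde\psi\big((n-1)\varepsilon,\ \hat x+\varepsilon f(\hat x,y)\big)+e+\varepsilon\chi(y).$$

With $\chi=\chi^0$, the game (3) tends to $\Gamma[\tilde\psi,\mathbf z](\zeta)+\Pi_x\chi^0$ as $\varepsilon\to0$, $e\to0$ and $(n\varepsilon,\hat x)\to\zeta$. By (5), a small correction of $\chi$ makes $\alpha$ an exact equilibrium with payoff zero. Thus, on a fixed neighbourhood of $\zeta$ and for small $e$ and $\varepsilon$, the promise is decomposed with

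$$\lambda\cdot\chi\le-\nu,\qquad|\chi|\le K_1,$$

for some constant $K_1$. Since $G$ is continuous and $\theta>0$, we may also assume that $z_j\in F((n-1)\varepsilon,\phi_j(\hat x))$ on this neighbourhood.

Choose $\tau>0$ with $2\tau<\min\{t_*,\theta\nu/K_1^2\}$. Start with $e=(\nu\tau/2)\lambda$, and repeat the decomposition for $\lceil\tau/\varepsilon\rceil$ periods, stopping at the first rare signal. If $\tau$ is small and the starting point is close to $\zeta$, the construction is valid throughout the block.

Let $\tau'=\varepsilon\lceil\tau/\varepsilon\rceil\in[\tau,2\tau]$. Along every history of ordinary signals, the sum $\Sigma$ of the increments $\varepsilon\chi$ satisfies $\lambda\cdot\Sigma\le-\nu\tau'$ and $|\Sigma|\le K_1\tau'$. Consequently

$$|\theta\lambda+\Sigma|^2\le\theta^2-2\theta\nu\tau'+K_1^2\tau'^2\le(\theta-\nu\tau'/2)^2.$$

The final promise is $\psi+\theta\lambda+\Sigma+(\nu\tau/2)\lambda$, evaluated at the final time and state. It lies in $\psi+\theta\mathbb B\subset F$.

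If (8) holds at all indices below $n$, backward induction through the block now gives

$$\tilde\psi(n\varepsilon,\hat x)+(\nu\tau/2)\lambda\in V_n^\varepsilon(\hat x).$$

At $\zeta$, the function $\tilde\psi+(\nu\tau/2)\lambda$ exceeds $h_F$ in direction $\lambda$ by $\nu\tau/2$. By continuity,

$$h_{V_n^\varepsilon}(\hat x,\hat\lambda)\ge h_F(n\varepsilon,\hat x,\hat\lambda)$$

for all $(n\varepsilon,\hat x,\hat\lambda)$ in a neighbourhood of $(\zeta,\lambda)$ that does not depend on $\varepsilon$.

Finitely many such neighbourhoods cover $[t_*,T]\times\mathcal X\times\{|\lambda|=1\}$. For small $\varepsilon$, all their constructions apply. Since $V_n^\varepsilon(\hat x)$ is compact and convex, induction on $n$ proves (8). □

**Proof of Theorem 3.1.** Proposition 5.1 gives $\overline V\subset\Phi$. Apply Proposition 5.2 to $W=\Phi$ and let $\varepsilon\to0$. We obtain $\Phi(\zeta')\subset\Phi(\zeta)+\eta\mathbb B$ for all $\zeta,\zeta'\in[0,T]\times\mathcal X$ with $|\zeta-\zeta'|\le\iota/2$. Thus $\Phi$ is continuous. Continuity, compactness and $\overline V\subset\Phi$ give $V_n^\varepsilon(x)\subset\Phi(n\varepsilon,x)+\eta\mathbb B$ uniformly for small $\varepsilon$. Proposition 5.2 gives the opposite inclusion. □

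### 5.3 The infinite horizon

**Proposition 5.3.** *Let $W$ be a thick, strict, stationary subsolution. If $W$ is continuous, or if the dynamics are dissipative, then $W\subset E^\varepsilon$ for all small $\varepsilon$.*

*Proof.* Let $\nu$ be as in Definition 2.6, and put $\vartheta(t)=\nu(1-e^{-t})/(1+r)$. Shifting $w$ and all $z_j$ by $\vartheta\lambda$ lowers $H$ by $r\vartheta$. Since $\vartheta'+r\vartheta\le\nu$, the correspondence $W(x)+\vartheta(t)\mathbb B$ is a subsolution.

Put $\eta=\vartheta(1)/2$. For any $T\ge1$ and any continuous $W_0\supset W$, Proposition 5.2 gives

$$W+\eta\mathbb B\subset V_n^\varepsilon,\qquad n=\lfloor T/\varepsilon\rfloor,\tag{11}$$

for small $\varepsilon$. If $W$ is continuous, take $W_0=W$. Then $\mathrm{co}\bigcup_{l<n}V_l^\varepsilon$ is self-generating, and (4) applies.

Now suppose that the dynamics are dissipative. For a correspondence $V$, write

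$$V^{[s]}(x)=\mathrm{co}\bigcup_{|x'-x|\le s}V(x').$$

Fix $T\ge1$ with $e^{\varrho T/2}\ge3$. For a small $s$, choose a continuous $W_0$ with $W\subset W_0\subset W^{[s]}$. To obtain one, average sets $W^{[s/2]}(x_l)$ using a partition of unity subordinate to balls of radius $s/2$ about points $x_l$. Theorem 3.1 applies to $W_0$, so

$$\sup_{1\le l\le n,\ x}d_H\big(V_l^\varepsilon(x),V_{l-1}^\varepsilon(x)\big)\to0.\tag{12}$$

For a constant $K$ chosen below, and $0\le l\le n$, define

$$s_l=s(1-\varrho\varepsilon/2)^{-l},\qquad\eta_l=\eta(1+2K\varepsilon)^{-l},\qquad Z_l=(V_l^\varepsilon)^{[s_l]}+\eta_l\mathbb B.$$

Let $Z=\mathrm{co}\bigcup_lZ_l$. For small $s$ and $\varepsilon$ we have $2s\le s_n\le s_0$. By (11),

$$W\subset Z_0\subset W^{[2s]}+\eta\mathbb B\subset Z_n.$$

It therefore suffices to show that $Z_l\subset\mathcal B_\varepsilon Z$ for $l\ge1$.

By convexity, consider $w=w'+e$ at $x$, where $|e|\le\eta_l$, $|x-x'|\le s_l$, and $w'$ is decomposable on $V_{l-1}^\varepsilon$ at $x'$ with data $(\alpha,\xi',\mathbf z')$. By (12), choose $z_j\in V_l^\varepsilon(\phi_j(x'))$ within $o(1)$ of $z_j'$. Then $z_j\in Z_l(\phi_j(x))$.

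Compare the games (3) for $(x,w,\xi',\mathbf z)$ and for $(x',w',\xi',\mathbf z')$. They differ by at most $C(|e|+\omega)$, where $\omega$ is arbitrarily small if we take first $s$ and then $\varepsilon$ small. Here we use that $\pi$ agrees at $x$ and $x'$, and that $\varepsilon\xi'$ is bounded.

By (5), $w$ is decomposed at $x$ by $\xi'+\chi$, with $|\chi|\le K(|e|+\omega)$ and $K$ independent of $s$. Arrange that $\omega\le\eta e^{-2KT}$. Then $|e+\varepsilon\chi|\le\eta_{l-1}$. By dissipativity, the two next states after any $y$ are within $s_{l-1}$ of each other. The continuation payoffs after ordinary signals therefore lie in $Z_{l-1}$. □

**Proof of Theorem 3.2(ii) and (iii).** We use a cone-monotonicity argument, of the kind studied by Borwein et al. (2004).

Consider the parameters at which $Q$ is continuous and thick but uniform convergence fails. By part (i), for each of them there is a rational $\eta>0$ such that $Q\subset E^\varepsilon+\eta\mathbb B$ fails for arbitrarily small $\varepsilon$. Also $m+c\mathbb B\subset Q$, for some rational $c>0$ and some $m$ in a fixed countable dense set of continuous functions. The space of continuous correspondences is separable. We can thus divide these parameters into countably many classes, within each of which $(\eta,c,m)$ is fixed and any two correspondences $Q$ are uniformly within $\eta$.

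Take $(r,U)$ and $(r',U')$ in one class, with $r>r'$. Put $\Delta=(U'-r'm)-(U-rm)$. Then

$$U'-r'w=U-rw+(r-r')(w-m)+\Delta.$$

If $\lambda\cdot w=h_Q(x,\lambda)$, Lemma 2.5 shows that the two Hamiltonians satisfy

$$H'\ge H+(r-r')c-C\|\Delta\|.$$

Suppose that $(r-r')c>C\|\Delta\|$. Then $Q$ is a strict subsolution of the primed game. By Proposition 5.3 it lies in that game's equilibrium correspondence for all small $\varepsilon$. Since $Q'\subset Q+\eta\mathbb B$, this contradicts the choice of $\eta$.

Hence $|r-r'|\le(C/c)\|\Delta\|$ throughout the class. On the class, $r$ is therefore a Lipschitz function of $U-rm$. This function extends to the whole space by McShane's formula, which proves (ii).

For (iii), form the classes using only the compact sets $Q(x)$ and the failure of $Q(x)\subset E^\varepsilon(x)+\eta\mathbb B$. Then use the dissipative case of Proposition 5.3. □

**Proof of Theorem 3.3.** We first record a criterion. Let $W$ be a correspondence on $\mathcal X$, and let $\nu>0$. Suppose that for each $(x,\lambda)$ there are a $C^1$ selection $\psi$ of $W$ and points $z_j\in W(\phi_j(x))$ with

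$$\lambda\cdot\psi(x)=h_W(x,\lambda),\qquad k\big(x,\lambda,\Gamma[\psi,\mathbf z](x)\big)\ge\nu.$$

Then $W$ is a strict stationary subsolution. Indeed, a local maximum of $h_W-\varphi$ at $x$ is also one of $\lambda\cdot\psi-\varphi$. Invariance of $\mathcal X$ gives $\langle D\varphi-D(\lambda\cdot\psi),f(x,y)\rangle\ge0$ for all $y$. Now apply Lemma 2.5(i) and (7).

By Lemma 2.5 and a partition of unity, there are a smooth $m$ and $c>0$ with $\lambda\cdot m(x)+2c\le k(x,\lambda,u(x,\cdot))$ for all $x$ and unit $\lambda$. The choice $\psi=m+c\lambda$, $z_j=m(\phi_j(x))$ has score at least $rc-C$. Thus $m+c\mathbb B\subset Q$ for large $r$. Also $Q\subset\|u\|\mathbb B$, so the constants below do not depend on $r$.

Repeat the construction in Steps 1 and 2 of Proposition 5.2 for $W=Q$, without the time variable, using

$$\rho(x,x')=\Lambda\big(\gamma^2+|x-x'|^2\big)^{1/2},\qquad\Lambda\ge1,\quad\Lambda\gamma\le1/2.$$

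Again $M\ge c/2$. Now $|x-x'|\le\rho/\Lambda$, and $\ell=D_x\rho$ satisfies $|\ell|\le\Lambda$. Comparing $\Gamma$ with $\Gamma'$ itself, rather than with $\kappa\Gamma'$, gives

$$\|\Gamma-\Gamma'-r(1-\kappa)v\|+|x-x'|\,\|\Gamma'\|\le C\rho\,(r/\Lambda+\Lambda).$$

Since $(1-\kappa)\lambda\cdot v=(e^\rho-1)M\ge\rho c/2$, we obtain

$$k(x,\lambda,\Gamma)\ge\rho\,\big(rc/2-Cr/\Lambda-C\Lambda\big).$$

Choose $\Lambda$, and then $r_0$, so that this is at least $\rho rc/4\geq\Lambda\gamma rc/4$ for $r\ge r_0$.

By the criterion, $G$ is a continuous, thick, strict stationary subsolution. Hence $G\subset Q$, and $G\subset E^\varepsilon$ for small $\varepsilon$. Moreover $Q\subset G+C\Lambda\gamma\mathbb B$. Letting $\gamma\to0$ shows that $Q$ is continuous. Together with Theorem 3.2(i), it also gives uniform convergence. □

### 5.4 Proof of Theorem 3.4

*The games.* The state is $(s,x)\in\{0,1,2\}\times[-2,2]$. In regime $s=i$, player $i$ is the *payer* and the other player is the *receiver*. Regime $0$ is absorbing and means that the relationship has ended.

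Fix a small $c>0$. Each player chooses to stay or quit, and gives the other a costless gift of $+c$ or $-c$. Apart from gifts, both players get $0$ in regime $0$. Otherwise the payer gets $-1$ and the receiver gets $R(x)=2.15\,(1-|x|)^+$.

Roles switch at rate $1$. While the payer plays quit, the relationship ends at rate $1/c$. The receiver's choice to quit has no effect. Jumps leave $x$ unchanged.

All signals reveal the action profile. An ordinary signal also contains a fair coin, which moves $x$ by $\pm\varepsilon\sigma(x)$. In the first game $\sigma=0$. In the second, $\sigma(x)=\min\{1,2-|x|\}$. In both games $b=0$, and Assumptions 2.1, 2.2 and 2.3(b) hold.

We allow any $r$ within $c^2$ of $1$, and any continuous $u$ within $c^2$ of these payoffs. Below, $O(c)$ has an absolute constant, and $\varepsilon$ is small relative to $c$. The initial state is $x_0=(1,0)$.

*Thickness.* Let $m=0$ in regime $0$. In the other regimes let $m$ give $m^-$ to the payer and $m^+$ to the receiver, where

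$$(2+1/c)\,m^-=m^+-1,\qquad(2+1/c)\,m^+=m^-+R(x).$$

For small $c$ we have $m^-<0$. Consider the unperturbed local game without gifts, with $w=m$ and $z_j=m\circ\phi_j$. Quitting is an equilibrium of this game, with payoff zero. Any gifts can be added to this equilibrium.

Shift $w$ and all $z_j$ by $c\lambda/2$, and choose the gifts with the signs of $\lambda$. As $H$ does not depend on $p$, Lemma 2.5(ii) gives

$$H\ge c(|\lambda_1|+|\lambda_2|)-c/2-O(c^2)>0.$$

Hence $m+(c/2)\mathbb B\subset Q$.

*The first game.* Only three states are reachable from $x_0$. Forbid the payer to quit, and take a stationary equilibrium of the resulting finite discounted game, which exists by Fink (1964). Up to $O(c)$, it gives $0.05$ to the payer and $1.1$ to the receiver, because

$$2(0.05)=-1+1.1,\qquad2(1.1)=2.15+0.05.$$

Quitting for one period gains at most $O(c)\varepsilon$ in current payoff and loses $(\varepsilon/c)(0.05-O(c))$ in continuation. The profile is therefore an equilibrium of the full game. Its payoff satisfies $3w_1+w_2=1.25+O(c)$.

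*The second game.* By quitting, the payer guarantees $-O(c)$. For an upper bound, let $\bar w_i$ equal $0.05$ when $i$ pays, $1.1$ when $i$ receives, and $0$ in regime $0$. At every state and action profile,

$$r_\varepsilon(u_i-\bar w_i)+\sum_jq_j(\bar w_i\circ\phi_j-\bar w_i)\le O(c).$$

No play therefore gives player $i$ more than $\bar w_i+O(c)$. Define the upper semicontinuous function

$$h(x)=\max\{3w_i+w_{3-i}:\ i\in\{1,2\},\ w\in E^\varepsilon(i,x)\}.$$

Then $h\le1.26$. We show that in fact $h\le0.1$, by the sliding method (cf. Berestycki and Nirenberg, 1991).

Let $\chi(\upsilon)=0.7-0.6\cos(\sqrt2\,\upsilon)$ on $[0,\pi/\sqrt2]$. Extend it by $0.1$ on the left and by $1.3$ on the right. This function is $C^{1,1}$, and

$$\tfrac12\chi''\le0.7-\chi\quad\text{almost everywhere on }(-\infty,\pi/\sqrt2).\tag{13}$$

Put $\chi_\mu(x)=\chi((x-\mu)/\sqrt\varepsilon)$. On $[-2,2]$ this equals $1.3$ for $\mu\le-3$, and $0.1$ for $\mu\ge2$.

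Suppose that $h>0.1$ somewhere, and take the largest $\mu$ with $h\le\chi_\mu$. Equality holds at some $x$, where $0.1\le h(x)\le1.26$. Choose a decomposable payoff attaining $h=h(x)$. By symmetry of the bounds above, we may assume that it belongs to regime $1$. Take the inner product of (3), evaluated at $\alpha$, with $(3,1)$. The result is zero, and its terms are bounded as follows.

- The flow term is $R(x)-3-h+O(c)$.
- After a switch, the continuation $z$ satisfies $z_1+3z_2\le h$ and $z_2\ge-O(c)$. Thus $3z_1+z_2=3(z_1+3z_2)-8z_2\le3h+O(c)$. The switch contributes at most $2h+O(c)$.
- Ending the relationship contributes at most $0$, since it gives payoffs of size $O(c)$ and $h\ge0.1$.
- Ordinary signals contribute at most

$$(1+o(1))\,\frac{\chi_\mu(x+\varepsilon\sigma)+\chi_\mu(x-\varepsilon\sigma)-2\chi_\mu(x)}{2\varepsilon}\le\sigma^2(0.7-h)+o(1).$$

The last bound uses (13). It applies because $h\le1.26$ keeps the argument of $\chi$ a fixed distance below $\pi/\sqrt2$. Adding the terms gives

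$$0\le R(x)-3+h+\sigma(x)^2(0.7-h)+O(c).$$

If $|x|\le1$, then $\sigma=1$ and the right side is at most $-0.15+O(c)$. If $|x|>1$, then $R=0$ and it is at most $-1+O(c)$. Both cases are impossible for small $c$.

Hence every equilibrium payoff of the second game at $x_0$ satisfies $3w_1+w_2\le0.1$. Its distance from the payoff found in the first game is at least $(1.15-O(c))/\sqrt{10}>1/4$. By Theorem 3.2(i), the limit points of the latter payoffs belong to the common set $Q(x_0)$. This proves the last assertion of the theorem. □
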